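# Optimal Robust Flow Time Scheduling on Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sources of loss in online flow-time scheduling are well understood. If job sizes are known only through estimates of distortion $\mu$, the best competitive ratio on one machine is $\Theta(\mu)$. If sizes are exact but there are $m\ge2$ identical machines, it is $\Theta(\log P)$, where $P$ is the ratio of the largest size to the smallest. When both difficulties are present, the best known bound in these parameters is the product $O(\mu\log P)$, due to Azar, Peretz, and Touitou. Must the two losses multiply?

We show that they only add. We give a randomized algorithm, using preemption and migration, that is $O(\mu+\log P)$-competitive against an oblivious adversary and knows nothing about $\mu$ or $P$. This is optimal for all $m\ge2$ and $P\ge\mu$. Neither randomization nor migration can be dropped: for $P\ge\mu^2$, deterministic algorithms have ratio $\Omega(\mu\log P)$ for every $m\ge2$, and randomized non-migratory algorithms have ratio $\Omega(\log\mu\cdot\log P)$ on two machines.

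## 1 Introduction

Jobs arrive over time and must be processed on $m$ identical machines. Job $j$ has release time $r_j$ and size $p_j$. It may be preempted and resumed on any machine, but it cannot use two machines at once. We want to minimize the total flow time $\sum_j(C_j-r_j)$, where $C_j$ is the completion time of $j$. When sizes are known, Shortest Remaining Processing Time (SRPT) is $O(\log P)$-competitive, where $P:=\max_jp_j/\min_jp_j$. For $m\ge2$, no algorithm does asymptotically better, even with randomization [15].

In the *robust* model of Azar, Leonardi, and Touitou [3, 4], an arriving job reveals only an estimate $\hat p_j$. Its true size is learned when it completes. The *distortion* is $\mu:=\mu_1\mu_2$, where $\mu_1:=\max_j\hat p_j/p_j$ and $\mu_2:=\max_jp_j/\hat p_j$. An algorithm is *distortion-oblivious* if it is given none of these parameters. Gupta, Kumar, Panigrahi, and Wang [11] settled the single-machine case: their distortion-oblivious algorithm Balance is $O(\mu)$-competitive, matching the lower bound of [4].

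On parallel machines, Azar, Peretz, and Touitou [5] gave a distortion-oblivious $O(\mu\log P)$-competitive algorithm, which is also deterministic and non-migratory. The product has a natural explanation. At each of the $\log P$ size scales, an online algorithm can fall behind the optimum by the volume of $m$ jobs. Under distortion, this backlog can be passed on to $\mu m$ jobs that have the same estimates but are $\mu$ times shorter. Can an algorithm prevent this, without even knowing how far to trust its estimates?

### 1.1 Our Results and Techniques

We show that it can.

**Theorem 1.1 (Main Theorem).** *There is a randomized distortion-oblivious algorithm for total flow time on $m$ identical machines, with preemption and migration, that is $O(\mu+\log P)$-competitive against an oblivious adversary. The hidden constant is absolute, and the algorithm knows neither $P$ nor the number of jobs.*

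The next theorem shows that this bound is tight and identifies what is needed to attain it.

**Theorem 1.2 (Lower Bounds).** *Let $P\ge\mu\ge2$ be known to the algorithm. Consider instances with sizes in $[1,P]$ and $\hat p_j\le p_j\le\mu\hat p_j$.*

- *(a) For $m\ge2$, every randomized algorithm has ratio $\Omega(\mu+\log P)$.*
- *(b) For $m\ge2$, every deterministic algorithm has ratio $\Omega(\mu\,(1+\log(P/\mu)))$, even with migration.*
- *(c) For $m=2$, every randomized non-migratory algorithm has ratio $\Omega(\log\mu\cdot(1+\log(P/\mu)))$.*

Part (a) combines known constructions; parts (b) and (c) are new. Together with [5], the two theorems determine both optimal ratios for $m\ge 2$ and $P\ge\mu^2$. The deterministic ratio is $\Theta(\mu\log P)$ and the randomized ratio is $\Theta(\mu+\log P)$.

These separations need both uncertainty and parallelism. On one machine, randomization gains only a constant factor [4, 11]. With exact sizes, a deterministic non-migratory algorithm is already asymptotically optimal [1, 2].

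**The Algorithm.** Our algorithm, Reserve, is a multilevel queue with three mechanisms.

1. *Probing.* A job moves up a level each time its elapsed time roughly doubles, as long as its estimate suggests that much work remains. We calibrate the estimates against completed jobs. Promotions occur at random thresholds, so a wrong calibration is likely to be exposed before nearly finished jobs dominate a queue.
2. *Flushing.* Whenever the levels up to $k$ have left $\Theta(m2^k)$ units of capacity unused, we move the few jobs at level $k$ to a pool of lower priority. The backlog then stays with the jobs that incurred it.
3. *Random reserves.* A pool could fill up with nearly finished jobs, and deterministically this danger cannot be avoided. We therefore set aside a random half of a crowded pool and run the other half for a short time. Either the pool shrinks, or we obtain evidence that many of its jobs have substantial work left.

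**The Analysis.** We fix a time and bound the number of alive jobs. As in [11], we show that a constant fraction of them have large remaining size, and charge these to the optimum through the excess work of suitable intervals. Flushing ensures that the interval for level $k$ wastes only $O(m2^k)$ capacity, with no factor of $\mu$.

The main difficulty is that our bound may not depend on the length of the input. In a long input every pool is sometimes unlucky, and it may then be starved in its unlucky state. If the calibration never changed, the capacity offered to a pool would be independent of that pool's coins, so only its last few decisions would matter. Recalibration destroys this independence. However, it happens only $O(\log\mu)$ times, and only when all levels below the one causing it are nearly empty. This allows us to bound the bad luck of all levels together.

### 1.2 Related Work

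Leonardi and Raz [15] analyzed SRPT on parallel machines. The same $O(\log P)$ ratio is attainable without migration [2], and even with immediate dispatch [1]. With no information about sizes, randomized multilevel feedback [14, 7] is $O(\log n)$-competitive for $n$ jobs on one machine, which is optimal [17]. On parallel machines it is $O(\log n\cdot\log\min\{n/m,P\})$-competitive [7]. Our random thresholds come from that line of work.

Recent single-machine results treat sizes revealed late [9], estimates revealed late [10], and jobs revealed one operation at a time [16]. The last two build on Balance, and [10] combines it with a multilevel queue. Our use of excess work follows [11] and the covering relaxation of Bansal and Pruhs [6]. Flushing resembles the restart rule of Bruchhold, Eberle, Lindermayr, and Skutella [8], which also moves a group of jobs after a bounded amount of work has been done elsewhere.

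**Paper Outline:** Section 2 defines Reserve, and Section 3 proves Theorem 1.1. Section 4 proves Theorem 1.2.

### 1.3 Preliminaries and Notation

As in [11], release times and sizes are integers. In slot $t$, that is, during $[t,t+1)$, a schedule gives one unit of processing to each of at most $m$ distinct jobs. A *non-migratory* schedule processes each job on a single machine, which it may choose when it first processes the job.

Let $A(t):=\{j:r_j\le t<C_j\}$ be the algorithm's set of alive jobs, so its cost is $\sum_t|A(t)|$. Let $e_j(t)$ be the processing that $j$ has received before time $t$, and let $p_j(t):=p_j-e_j(t)$. The optimal cost $\mathrm{OPT}$ is at least $V:=\sum_jp_j$. Logarithms have base 2, and ties are broken by job index.

## 2 A New Algorithm for Parallel Machines

### 2.1 The Algorithm Reserve

For each $k\ge0$, the algorithm keeps a stack $\mathrm{Wait}_k$, a set $\mathrm{Run}_k$ of at most $m$ jobs, and a set $\mathrm{Pool}_k$. These partition the alive jobs.

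Each job has a *level*, initially $0$, and a *tag*, initially $-1$. It is initially *unsettled*. It also has independent *thresholds* $\theta_{j,k}$, uniform on the integers in $[2^k,\frac32 2^k)$. Finally, there is a global calibration $\rho$, initially $\infty$. One should read $\rho\hat p_j$ as a tentative lower bound on $p_j$.

Slot $t$ consists of five steps.

- **(S1) Fill.** Push the jobs released at $t$ onto $\mathrm{Wait}_0$. For each $k$, pop jobs from $\mathrm{Wait}_k$ into $\mathrm{Run}_k$ until the former is empty or the latter has $m$ jobs.
- **(S2) Process.** Go through $\mathrm{Run}_0,\mathrm{Pool}_0,\mathrm{Run}_1,\mathrm{Pool}_1,\dots$ in order. Give each set one machine per job, as long as machines remain. Let $c_k(t)$ be the number of machines remaining when $\mathrm{Pool}_k$ is reached; this is the capacity *offered* to it. Process the selected jobs and remove those that complete.
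- **(S3) Promote.** Consider each unsettled $j\in\mathrm{Run}_k$ whose elapsed time has reached $\theta_{j,k}$. If $\rho\hat p_j\ge2^{k+2}$, *promote* it: set its level to $k+1$, raise its tag to $k$ if it is smaller, and push it onto $\mathrm{Wait}_{k+1}$. Otherwise $j$ becomes *settled*, and its level never changes again.
- **(S4) Flush.** For $k=0,1,2,\dots$ in order, check whether $\lfloor\sum_{u\le t}c_k(u)/(200m2^k)\rfloor$ increased in this slot. If so, perform a *$k$-flush*: change every tag equal to $k-1$ to $k$. Afterwards, move each settled job whose tag $g$ is at least its level to $\mathrm{Pool}_g$.
- **(S5) Recalibrate.** A *trigger* is a job that completed in this slot in one of the sets $\mathrm{Run}_k$ and has $p_j/\hat p_j\le\rho/2$. If there are triggers, set $\rho$ to their smallest ratio $p_j/\hat p_j$.

The contents of a set *at time $t$* are its contents after (S1) in slot $t$.

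### 2.2 Serving a Pool

It remains to specify which jobs of $\mathrm{Pool}_k$ are selected in (S2). Each pool has its own independent coins and works in *rounds*. In every slot with $c_k(t)>0$, it does the following.

- **(P1)** If a round is open and fewer than $m$ of its tests are pending, close it. A round of size $N$ is *productive* if at least $N/4$ jobs of the pool completed during it.
- **(P2)** If no round is open and $N:=|\mathrm{Pool}_k|\ge100m$, open a round of *size* $N$.
  - If (P1) has just closed a productive round, the *base* is that round's reserve. Otherwise the base is the whole pool.
  - The *reserve* is a uniformly random subset of the base with $\lfloor N/2\rfloor$ jobs.
  - Every other job in the pool gets a *test*, whose length is independent and uniform in $\{2^k+1,\dots,2^{k+1}\}$. The test is *pending* until the job completes or receives that much processing in this round.
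- **(P3)** If a round is open, process $c_k(t)$ jobs with pending tests. Otherwise process any $\min\{c_k(t),|\mathrm{Pool}_k|\}$ jobs of the pool.

Claim 3.6 shows that the base always has enough jobs.

## 3 The Analysis of Reserve

### 3.1 Properties of Reserve

The jobs ahead of $\mathrm{Pool}_k$ form the set
$$\mathrm{Front}_k:=\bigcup_{i\le k}(\mathrm{Wait}_i\cup\mathrm{Run}_i)\ \cup\ \bigcup_{i<k}\mathrm{Pool}_i .$$
A *phase* is a maximal interval of slots that begin with the same value of $\rho$.

**Claim 3.1.** *The following hold.*

1. *We have $c_k(t)=\max\{0,m-|\mathrm{Front}_k|\}$. If $c_k(t)>0$, then $\mathrm{Wait}_0,\dots,\mathrm{Wait}_k$ are empty at time $t$. In slot $t$, the algorithm processes $\min\{m,|A(t)|\}$ jobs.*
2. *A job that leaves $\mathrm{Front}_k$ never returns. A job in $\mathrm{Front}_k$ with tag at least $k$ is unsettled. A $k$-flush changes fewer than $m$ tags.*
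3. *A job that settles at level $k$ has $p_j<\mu2^{k+2}$. Hence the processing that $j$ receives while in $\mathrm{Front}_k$ is at most*
$$w_{j,k}:=2^{k+1}+p_j\cdot\mathbf 1[p_j<\mu2^{k+2}].$$
4. *There are at most $Q:=2+\lfloor\log\mu\rfloor$ phases.*

*Proof.* Part 1 holds because $\mathrm{Run}_i$ has $m$ jobs whenever $\mathrm{Wait}_i$ is nonempty.

For part 2, levels and tags never decrease. A settled job with level at most $k$ and tag $g\ge k$ lies in $\mathrm{Pool}_g$, outside $\mathrm{Front}_k$. All jobs outside $\mathrm{Front}_k$ have tag at least $k$, and a $k$-flush occurs only in a slot with $|\mathrm{Front}_k|<m$.

Every finite value of $\rho$ lies in $[1/\mu_1,\mu_2]$. So a job that settles at level $k$ has $p_j\le\mu_2\hat p_j\le\mu\rho\hat p_j<\mu2^{k+2}$. An unsettled job of level at most $k$ has elapsed time below $2^{k+1}$. This gives part 3. Part 4 holds because each change at least halves $\rho$. ∎

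Let $p_{\min}$ and $p_{\max}$ be the extreme job sizes. Define
$$k_0:=\max\{0,\lfloor\log(p_{\min}/\mu)\rfloor-2\},\qquad K:=\lceil\log p_{\max}\rceil,\qquad L:=K-k_0+1\le\log(\mu P)+5.$$
Only the levels between $k_0$ and $K$ need individual attention.

**Claim 3.2.** *At all times, every job in $\mathrm{Front}_{k_0}$ has remaining size at least $2^{k_0}$, and fewer than $m$ alive jobs lie outside $\mathrm{Front}_K$.*

*Proof.* The first statement is trivial if $k_0=0$. Otherwise $p_{\min}\ge\mu2^{k_0+2}$, so the jobs in $\mathrm{Front}_{k_0}$ are unsettled and have elapsed time below $2^{k_0+1}$.

No job reaches level $K+1$, so each job outside $\mathrm{Front}_K$ had its tag changed by a $K$-flush. We show by induction that the group of fewer than $m$ jobs affected by one $K$-flush completes before the next.

At least $199m2^K$ capacity is offered to $\mathrm{Pool}_K$ between the two flushes. By induction, it is either spent on this group or left idle. The group can use at most $m2^K$ of it. If some job $j$ in the group survives, then $j$ runs in every slot with an idle machine, so at most $m2^K$ is left idle. This is a contradiction. ∎

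### 3.2 The Excess Lemma

Fix a time $t^\star$, and let $O$ be the set of jobs alive at $t^\star$ in a fixed optimal schedule. Unless another time is specified, sets refer to time $t^\star$.

**Lemma 3.3 (Excess Lemma).** *For every $k$, there is a set $X_k$ of fewer than $m$ jobs such that*
$$\sum_{j\in\mathrm{Front}_k\setminus(O\cup X_k)}p_j(t^\star)\ \le\ 404\,m2^k+\sum_{j\in O}w_{j,k}.$$

*Proof.* Set $v_{k+1}:=t^\star-1$. For $i=k,\dots,0$, let $v_i$ be the last slot at or before $v_{i+1}$ that contains an $i$-flush, or $-1$ if there is none. Call a job *old* if $r_j\le v_0$. Let $S$ be the other jobs released by time $t^\star$.

By induction on $i$, every old job still alive after slot $v_i$ has tag at least $i$. Old jobs that are in $\mathrm{Front}_i$ after this slot are therefore unsettled. There are fewer than $m$ of them, since they were in $\mathrm{Front}_i$ at time $v_i$. Let $X_k$ be the old jobs in $\mathrm{Front}_k$ at time $t^\star$.

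Consider the slots in $(v_i,v_{i+1}]$. They contain no $i$-flush, so all but at most $200m2^i$ of their capacity is spent on $\mathrm{Front}_i\subseteq\mathrm{Front}_k$. Of this work, at most $m2^{i+1}$ goes to old jobs. Put $T:=t^\star-v_0-1$ and sum over $i\le k$. The jobs of $S$ receive at least $mT-404m2^k$ processing while in $\mathrm{Front}_k$, and hence
$$\sum_{j\in S\setminus O}e_j(t^\star)\ \ge\ mT-404m2^k-\sum_{j\in O}w_{j,k}.$$
The optimum completes $S\setminus O$ within the same $T$ slots, so $\sum_{j\in S\setminus O}p_j\le mT$. Subtracting proves the lemma. ∎

Call a job in $\mathrm{Pool}_k\cup\mathrm{Wait}_{k+1}$ *large* if its remaining size is at least $2^k/32$, and *small* otherwise. Let $\ell(U)$ denote the number of large jobs in $U$.

**Corollary 3.4.**
$$|\mathrm{Front}_{k_0}|+\sum_{k=k_0}^{K-1}\ell(\mathrm{Pool}_k\cup\mathrm{Wait}_{k+1})\ \le\ O(\mu+L)\,|O|+O(mL).$$

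*Proof.* The left side counts distinct jobs. Each belongs to some $\mathrm{Front}_k$ with $k_0\le k\le K$ and has remaining size at least $2^k/64$. By Lemma 3.3, their number is at most
$$|O|+\sum_{k=k_0}^K\Big(m+64\cdot404\,m+64\sum_{j\in O}2^{-k}w_{j,k}\Big).$$
For each $j$, a geometric sum gives $\sum_{k=k_0}^K2^{-k}w_{j,k}\le2L+8\mu$. ∎

It remains to show that large jobs account for the stacks and the pools.

### 3.3 Accounting for the Stacks

**Lemma 3.5.** *There is a random variable $Z_1\ge0$ with $\mathbb E Z_1=O(L+Q)$ such that*
$$\sum_{k=k_0}^{K-1}|\mathrm{Wait}_{k+1}|\ \le\ 2\sum_{k=k_0}^{K-1}\ell(\mathrm{Wait}_{k+1})+O(m(L+Q))+Z_1 .$$

*Proof.* Consider a level $k$ and a phase $i$ with calibration $\rho$. A *suspect* of $(k,i)$ is a job that enters $\mathrm{Run}_k$ during the phase and satisfies
$$p_j<2^{k+1}\qquad\text{and}\qquad\rho\hat p_j\ge2^{k+2}.$$
It is *bad* if $0<p_j-\theta_{j,k}<2^k/32$.

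Reveal $\theta_{j,k}$ when $j$ enters $\mathrm{Run}_k$. Given the past, a suspect is then bad with probability at most $1/16$. We may therefore couple the run with independent Bernoulli$(1/16)$ variables $B_{k,i,s}$ so that the $s$-th suspect of $(k,i)$ is bad only if $B_{k,i,s}=1$. The variables
$$M_{k,i}:=\max_{n\ge0}\sum_{s\le n}\big(B_{k,i,s}-\tfrac12\big)$$
are independent. Since $\mathbb E\,e^{B_{k,i,s}-1/2}\le1$, the maximal inequality for nonnegative supermartingales gives $\Pr[M_{k,i}\ge y]\le e^{-y}$. Hence $\mathbb E\,e^{M_{k,i}/2}\le2$.

*One pair $(k,i)$.* Call $(k,i)$ *relevant* if $\mathrm{Wait}_{k+1}$ contains, at time $t^\star$, a job pushed during phase $i$. Let $X$ be the set of such jobs that are suspects of $(k,i)$. Any small job pushed during this phase has $p_j<2^{k+1}$. If it is still waiting, it is either a bad member of $X$ or one of the at most $m$ jobs already in $\mathrm{Run}_k$ when the phase began.

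Suppose $X\ne\emptyset$. Let $u$ be the last slot in which a member of $X$ was pushed, and let $X'\supseteq X$ be the suspects that entered $\mathrm{Run}_k$ by time $u$.

During the phase, a suspect cannot settle at level $k$ and cannot reach its threshold at level $k+1$. Its completion would end the phase. So at time $u$, all of $X'$ lies in $\mathrm{Run}_k\cup\mathrm{Wait}_{k+1}\cup\mathrm{Run}_{k+1}$. The members in $\mathrm{Wait}_{k+1}$ lie below the member of $X$ pushed in slot $u$, so they are still there at $t^\star$. Thus $|X'|\le|X|+2m$.

Since $X'$ is a prefix of the sequence of suspects, it has at most $|X'|/2+M_{k,i}$ bad members. The pair $(k,i)$ therefore contributes at most $|X|/2+2m+M_{k,i}$ small jobs. Summing over $i$ and rearranging,
$$|\mathrm{Wait}_{k+1}|\le2\ell(\mathrm{Wait}_{k+1})+\sum_{i:\,(k,i)\text{ relevant}}(4m+2M_{k,i}).\tag{3.1}$$

*All pairs.* Whenever a job in $\mathrm{Run}_{k'}$ is processed for some $k'\ge k+2$, the stack $\mathrm{Wait}_{k+1}$ is empty. So if $(k,i)$ and $(k',i')$ are both relevant, then $i'\le i$.

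For each parity of $k$, the relevant pairs thus lie on a monotone staircase in an $L\times Q$ grid. There are at most $2^{L+Q}$ staircases, each with at most $L+Q$ cells. Let $M$ be the largest sum of the $M_{k,i}$ along a staircase. Then $\mathbb E\,e^{M/2}\le4^{L+Q}$, so $\mathbb EM=O(L+Q)$ by Jensen's inequality. Sum (3.1) over $k$ and set $Z_1:=4M$. ∎

### 3.4 Accounting for the Pools

A round of $\mathrm{Pool}_k$ of size $N$ is *recent* if it opens in a slot $s<t^\star$ with $\sum_{u=s}^{t^\star-1}c_k(u)\le13N2^k$. The following facts hold for all outcomes of the coins, regardless of how $\rho$ is updated.

**Claim 3.6.** *The following hold for $\mathrm{Pool}_k$.*

1. *If an interval of slots starts with a slot in which $c_k>0$ and offers total capacity $C$, then at most $2m+C/(200\cdot2^k)$ jobs enter the pool during it.*
2. *A round of size $N$ is offered at most $N2^{k+1}$ capacity. Its reserve stays in the pool and is not processed. The pool has at most $1.03N$ jobs up to the closing of the round, and at most $0.8N$ at the closing if the round is productive.*
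3. *If no round is open at time $t$, the pool has at most $103m$ jobs at time $t$.*
4. *There are at most $2N$ recent rounds of size $N$.*

*Proof.* An entering job received tag $k$ in a $k$-flush. If that flush preceded the interval, the job is among the fewer than $m$ jobs in $\mathrm{Front}_k$ at its start. The interval itself contains at most $1+C/(200m2^k)$ such flushes. This gives part 1.

While a round is open, all offered capacity goes to tests. So no $(k+1)$-flush occurs, and jobs leave the pool only by completing. The tests have total length at most $N2^{k+1}$. By part 1, at most $2m+N/100\le0.03N$ jobs enter. This gives part 2.

For part 3, consider the last slot before $t$ with $c_k>0$. If there is none, the pool is empty. Otherwise it had fewer than $100m$ jobs then, and at most $3m$ have entered since.

For part 4, at most $N$ jobs enter between the opening of the first recent round of size $N$ and time $t^\star$. Suppose no job enters between two successive openings of size $N$. Then no job leaves either, so the earlier round ran at least $N/2-m\ge0.49N$ tests in full. These use at least $0.49N2^k$ capacity, so this happens at most $27$ times. There are thus at most $1+N+27\le2N$ recent rounds of size $N$. ∎

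For an integer $y\ge1$, call a round of size $N$ *$y$-unlucky* if $N\ge y$ and at least one of the following holds when it opens.

- **(U1)** More than $0.13N$ of its tests would, if run in full, leave their job unfinished and small.
- **(U2)** The fraction of large jobs in its reserve is below the fraction in its base by more than $(y/N)^{1/4}/400$.

Each test contributes to (U1) independently, with probability at most $1/32$. Apply Hoeffding's inequality, which also holds for sampling without replacement [12]. Given everything before the round's coins are tossed,
$$\Pr[\text{the round is $y$-unlucky}]\le2e^{-\gamma\sqrt{yN}}\tag{3.2}$$
for an absolute constant $\gamma>0$.

**Claim 3.7.** *Suppose no round of $\mathrm{Pool}_k$ is open at time $\sigma\le t^\star$. Let $Y$ be the largest $y$ for which some recent round opened at or after $\sigma$ is $y$-unlucky, or $0$ if there is none. Then*
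$$|\mathrm{Pool}_k|\le50\,\ell(\mathrm{Pool}_k)+110m+3Y.$$

*Proof.* By Claim 3.6, we may assume that a round of some size $N$ is open at $t^\star$, so that $|\mathrm{Pool}_k|\le1.03N$. Let $R_0,\dots,R_s$ be the rounds from the last one whose base was the whole pool up to the current one. Their sizes satisfy $N_{i+1}\le0.8N_i$ and $N_s=N$.

If no round closed in the slot in which $R_0$ opened, then $N\le N_0\le103m$, and we are done. Otherwise an unproductive round $R_{-1}$ closed in that slot, and its size satisfies $N_{-1}\ge N_0/1.03$.

These rounds follow one another without a gap, so they all opened at or after $\sigma$. For $i\ge0$, the capacity offered since $R_i$ opened is at most $2^{k+1}\sum_{h\ge i}N_h\le10N_i2^k$. For $R_{-1}$ it is at most $12.3N_{-1}2^k$. Hence all of them are recent.

Let $y:=\lfloor N/2\rfloor$. If $Y\ge y$, then $1.03N\le3Y$. So assume that none of these rounds is $y$-unlucky. All have size at least $y$, so (U1) and (U2) fail for each.

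In $R_{-1}$, at least $N_{-1}/2-N_{-1}/4-m\ge0.24N_{-1}$ jobs survived a full test. At least $0.11N_{-1}$ of them were left large. So large jobs form at least $1/10$ of the base of $R_0$.

Reserved jobs are not processed, so from then on the fraction changes only through sampling. The total loss is at most
$$\frac1{400}\sum_{i=0}^s(y/N_i)^{1/4}\le\frac1{400}\sum_{d\ge0}0.8^{d/4}\le\frac1{20}.$$
The current reserve therefore has at least $\lfloor N/2\rfloor/20\ge1.03N/50$ large jobs. ∎

We cannot yet sum (3.2) over the recent rounds. Whether a round is recent depends on future capacities, and through $\rho$ these may depend on the round's own coins. The next proof handles this dependence.

**Lemma 3.8.** *There is a random variable $Z_2\ge0$ with $\mathbb EZ_2=O(L+Q\log(1+L))$ such that*
$$\sum_{k=k_0}^{K-1}|\mathrm{Pool}_k|\le50\sum_{k=k_0}^{K-1}\ell(\mathrm{Pool}_k)+110mL+Z_2 .$$

*Proof.* Let $0=\sigma_0<\sigma_1<\cdots$ be the first slots of the phases. For a level $a$, the *$(i,a)$-run* uses the same coins as the real run and agrees with it before $\sigma_i$. From then on, it ignores triggers from $\mathrm{Run}_h$ for all $h>a$. For $k\ge a$, let $Y_k^{i,a}$ be the quantity $Y$ of Claim 3.7 for $\mathrm{Pool}_k$ in this run, with $\sigma=\sigma_i$. Set it to $0$ if phase $i$ has not begun by $t^\star$.

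*Bounding a modified run.* Fix $i$ and $k\ge a$. Condition on the history before $\sigma_i$, on all thresholds, and on the coins of the pools below $k$. Call this information $\mathcal G_k$.

In the $(i,a)$-run, $\mathcal G_k$ determines the entire evolution of $\mathrm{Front}_k$. Indeed, its jobs have priority over all others, and no job returns to it. Only its jobs can change $\rho$. Flushes of index above $k$ change only tags that are already at least $k$, which has no effect inside $\mathrm{Front}_k$.

In particular, $\mathcal G_k$ determines the sequence $c_k(\cdot)$ and the variables $Y_h^{i,a}$ for $a\le h<k$. Whether a round of $\mathrm{Pool}_k$ is recent is now known before its coins are tossed. By (3.2) and part 4 of Claim 3.6,
$$\Pr[Y_k^{i,a}=y\mid\mathcal G_k]\le\sum_{N\ge y}4Ne^{-\gamma\sqrt{yN}}\le e^{-\gamma y/2}\sum_{N\ge1}4Ne^{-\gamma\sqrt N/2}=O(e^{-\gamma y/2})$$
for every $y\ge1$. So there are absolute constants $\lambda,C>0$ with $\mathbb E[e^{\lambda(Y_k^{i,a}-C)}\mid\mathcal G_k]\le1$. Applying this for $k=b,b-1,\dots,a$ gives
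$$\mathbb E\exp\Big(\lambda\sum_{k=a}^b(Y_k^{i,a}-C)\Big)\le1 .$$
Let $D_i$ be the maximum of $0$ and the sums $\sum_{k=a}^b(Y_k^{i,a}-C)$ over $k_0\le a\le b<K$. Then $\mathbb ED_i\le\lambda^{-1}\ln(1+L^2)$.

*Returning to the real run.* Let $i(k)$ be the last phase that begins by $t^\star$ and is immediately preceded by a trigger from some $\mathrm{Run}_h$ with $h>k$. If there is none, let $i(k):=0$. In the slot of such a trigger, $\mathrm{Pool}_k$ has fewer than $m$ jobs. Hence none of its rounds is open at time $\sigma_{i(k)}$.

The function $i(k)$ is nonincreasing, so it partitions $\{k_0,\dots,K-1\}$ into intervals, at most one per phase. Consider the interval $[a,b]$ on which $i(k)=i$. No trigger comes from a level above $a$ during $[\sigma_i,t^\star)$. So the real run and the $(i,a)$-run agree up to $t^\star$, and Claim 3.7 applies with $Y=Y_k^{i,a}$ for all $k\in[a,b]$.

These values sum to at most $C(b-a+1)+D_i$. The lemma follows with $Z_2:=3(CL+\sum_iD_i)$. ∎

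### 3.5 Putting It Together

*Proof of Theorem 1.1.* The set $\mathrm{Front}_K$ consists of $\mathrm{Front}_{k_0}$ and the sets $\mathrm{Pool}_k$, $\mathrm{Wait}_{k+1}$, $\mathrm{Run}_{k+1}$ for $k_0\le k<K$. Each $\mathrm{Run}_{k+1}$ has at most $m$ jobs.

Let $\mathrm{opt}(t)$ be the number of jobs alive at time $t$ in the optimal schedule. Claim 3.2, Corollary 3.4, and Lemmas 3.5 and 3.8 give, for every $t$,
$$|A(t)|\le O(\mu+L)\,\mathrm{opt}(t)+O(m(L+Q))+Z(t).\tag{3.3}$$
Here $Z(t)\ge0$ and $\mathbb EZ(t)=O(L+Q\log(1+L))=O(\mu+L)$, because $Q^2=O(\mu)$.

In slots with $|A(t)|<m$, every alive job is processed, so these slots cost at most $V$ in total. There are at most $V/m$ other slots, and we apply (3.3) to them.

This set of slots is random, but it lies in a fixed set. Let $\mathcal T$ be the $V$ slots in which a single non-idling machine would be busy on this input. By induction over time, our remaining volume never exceeds that machine's, so $A(t)$ is empty outside $\mathcal T$. Therefore
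$$\mathbb E\sum_t|A(t)|\le V+O(\mu+L)\,\mathrm{OPT}+O(L+Q)\,V+\sum_{t\in\mathcal T}\mathbb EZ(t)=O(\mu+\log P)\,\mathrm{OPT}.\qquad∎$$

## 4 Lower Bounds

We may assume that $\mu$ is an integer. Put $\Lambda:=1+\lfloor\log(P/\mu)\rfloor$. We use a standard reduction to a single point in time.

**Fact 4.1.** *Consider a finitely supported random instance whose jobs are released before $t^\star$. Suppose that at time $t^\star$ the algorithm has at least $a$ alive jobs in expectation, while an offline schedule has at most $b$ in expectation. Then appending unit jobs with estimate $1$ shows that the competitive ratio is at least $(a+m)/(b+m)$.*

*Proof.* Release $m$ unit jobs in each of $T$ slots, starting at $t^\star$. The algorithm completes at most $m$ jobs per slot, so its expected cost is at least $(a+m)T$. The offline schedule serves the new jobs immediately and pays at most $(b+m)T+O(1)$ in expectation. Let $T\to\infty$. ∎

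### 4.1 Randomized Algorithms

*Proof of Theorem 1.2(a).* Leonardi and Raz [15] proved that for $m\ge2$, every randomized algorithm has ratio $\Omega(\log P)$, even with exact sizes. For the term $\Omega(\mu)$, we adapt the geometric construction of [17, 4] to $m$ machines.

At time $0$, release $N$ jobs with estimate $1$ and independent sizes $\min\{G,\mu\}$, where $\Pr[G=g]=2^{-g}$ for $g\ge1$. The expected number of jobs of size $\mu$ is $b:=N2^{1-\mu}$, and the expected total size is $2N-b$. Set $t^\star:=\lfloor(2N-b-\mu b/2)/m\rfloor$.

As $N\to\infty$, list scheduling finishes all jobs of size below $\mu$ by $t^\star$ with probability tending to one. So an offline schedule leaves at most $(1+o(1))b$ jobs in expectation.

For the algorithm, each unit of processing completes its job with conditional probability $1/2$, except for the $\mu$-th unit of a job. It therefore completes at most $mt^\star/2+b/2\le N-\mu b/4$ jobs in expectation. Fact 4.1 gives a ratio of at least $\mu/4$. ∎

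Part (a) implies parts (b) and (c) when $\mu$ is bounded by a constant. From now on, $\mu$ is sufficiently large.

### 4.2 Deterministic Algorithms

The adversary keeps many jobs alive and declares at the end that they are all nearly finished.

*Proof of Theorem 1.2(b).* Let $N:=\lfloor\mu/2304\rfloor$ and $h:=\lfloor m/2\rfloor\ge m/3$. There are consecutive *stages* $z=2^{\Lambda-1},\dots,2,1$. Stage $z$ has $N$ *steps*, each of length $2T_z$, where $T_z:=96Nz\le\mu z/24$. Let $t^\star$ be the end of the last stage.

At the start of a step, release $2m$ jobs with estimate $z$. None completes in the first $T_z$ slots. After these slots, *keep* the $h$ jobs that have received the least processing. Fix the size of each other job as $\max\{z,e+1\}$, where $e$ is its current elapsed time.

A kept job completes if it receives $\mu z$ processing by time $t^\star$. Otherwise its size is fixed as $\max\{z,e_j(t^\star)+1\}$. Since the algorithm is deterministic, this defines an instance consistent with its run. Every job satisfies $\hat p_j\le p_j\le\mu\hat p_j\le P$ and $p_j(t^\star)\le\hat p_j$.

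*The algorithm has many jobs left.* Stage $z$ and all later stages provide at most $4mNT_z\le mN\mu z/6$ capacity. So at most $mN/6$ of the $Nh$ kept jobs of stage $z$ complete. Hence $|A(t^\star)|\ge\Lambda mN/6$.

*An offline schedule has none.* We use the flow formulation of preemptive scheduling [13]. By max-flow min-cut and integrality, all jobs can be completed by $t^\star$ if every set $S$ of jobs satisfies
$$\sum_{j\in S}p_j\le\sum_{u<t^\star}\min\{m,|\{j\in S:r_j\le u\}|\}.$$
Define the *slack* of slot $u$ as its term on the right, minus the number of jobs of $S$ that the algorithm processes in $u$. Slacks are nonnegative. It suffices to show that their sum is at least $\sum_{j\in S}\hat p_j$.

Call a step *early* if at most $m$ jobs of $S$ are released up to and including it. Consider a job $j\in S$ released in an early step of stage $z$. If $j$ is kept, it receives at most $mT_z/(2m-h+1)\le2T_z/3$ processing in the first half of the step. Otherwise it receives at most $z$ in the second half. In both cases, it contributes slack at least $T_z/3\ge\hat p_j+T_z/4$. If all steps are early, we are done.

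Otherwise let the first step that is not early belong to stage $z$, and let $n_0$ jobs of $S$ be released before it. These jobs pay for their own estimates and leave a surplus of at least $n_0T_z/4$. All other jobs of $S$ have total estimate at most $4mNz=mT_z/24$. The surplus suffices if $n_0\ge m/6$.

If $n_0<m/6$, consider the second half of this step. The algorithm does at most $(n_0+h)T_z+2mz$ work on $S$ there. The slack of this half is therefore at least $mT_z/3-2mz\ge mT_z/24$, which again suffices.

Fact 4.1 now gives a ratio of at least $\Lambda N/6=\Omega(\mu\Lambda)$. ∎

### 4.3 Non-migratory Algorithms

Let $m=2$. A *block* of length $T$ is a set of jobs of total size $2T$ that can be completed without migration within $T$ slots of the block's start. We will concatenate blocks, so an offline non-migratory schedule is empty at the end of each.

Let $\nu$ be the largest odd integer at most $\mu$, and let $B:=\lfloor(\log\nu)/8\rfloor$. A *batch of scale $z$* consists of $\nu+1$ jobs with estimate $z$, released together. It has one of two types.

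- In a *short batch*, all sizes are $z$. This is a block of length $(\nu+1)z/2$.
- In a *long batch*, one job has size $\nu z$ and the others have size $z$. This is a block of length $\nu z$.

To do well on a short batch, the algorithm must use both machines. It then cannot control where a long job lands.

**Lemma 4.2.** *Fix a randomized non-migratory algorithm, a sequence of blocks, and a scale $z$. One can append a deterministic sequence $E$ of batches of scale $z$ such that, at its end $t$, one of the following holds:*

- *(i)* $\ \mathbb E\sum_{j\in E}\min\{1,p_j(t)/(\nu z)\}\ge B/32$;
- *(ii)* $\ \mathbb E\sum_{j\in E}\min\{1,p_j(t)/z\}\ge\sqrt\nu/64$.

*Proof.* Append $H:=B6^B\le\sqrt\nu$ long batches, choosing the long job of each independently and uniformly.

Fix the algorithm's coins and the input before a batch. Call the algorithm *diligent* at this point if, given a short batch instead, it would leave at most $\nu z/16$ of that batch's volume at the batch's end. Let the *load* be the total remaining size of the appended jobs that have been started on machine 1.

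Suppose the algorithm is diligent, and consider its run on the short batch. Machine 1 spends at most $\nu z/16$ slots away from the batch, so it starts at least $7\nu/16$ of the batch's jobs. At most $\nu/4$ of them complete within the first $\nu z/4$ time units. Let $j$ be one of the other jobs, of which there are at least $3\nu/16$. Let $\tau$ be the completion time of $j$ or the end of the short batch, whichever is earlier.

If $j$ is the long job, the run on the long batch is identical until $\tau$. By then machine 1 has started $j$. It has also spent at least $\nu z/4-\nu z/16-z\ge\nu z/8$ slots on other jobs of the batch. Since the long batch lasts $\nu z$ slots, the load grows by at least $\nu z/8$.

Call a batch a *success* if the algorithm is not diligent before it, or if the load grows by at least $\nu z/8$ during it. Given the past, each batch is a success with probability at least $\frac{3\nu/16}{\nu+1}\ge\frac16$. Split the batches into $6^B$ groups of $B$ consecutive batches. With probability at least $1-1/e\ge1/2$, some group consists only of successes. So one of the following two events has probability at least $1/4$.

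The first event is that the load reaches $B\nu z/8$ at the end of some batch. The remaining volume of the appended jobs cannot decrease from the end of one block to the end of the next. This gives (i).

The second event is that the algorithm is not diligent before some batch. Then, for some fixed batch, this has probability at least $1/(4H)$. Replace that batch by a short one and stop after it. The expectation in (ii) is at least $\nu/(64H)\ge\sqrt\nu/64$.

In either case, averaging lets us fix the positions of the long jobs. ∎

*Proof of Theorem 1.2(c).* Apply Lemma 4.2 repeatedly to obtain $E_1,E_2,\dots$, starting at scale $z_1:=2^{\Lambda-1}$. Let $d:=\lceil\log\nu\rceil+1$.

- If $E_i$ satisfies (i), set $y_i:=\nu z_i$ and $z_{i+1}:=z_i/2$.
- Otherwise set $y_i:=z_i$ and $z_{i+1}:=z_i/2^d$.

Stop when the scale drops below $1$, and let $t^\star$ be the end of the last block. For $i'>i$, every job of $E_{i'}$ has size at most $2^{i-i'}y_i$. Define
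$$\Phi_i:=\sum_{i'\ge i}\ \sum_{j\in E_{i'}}\min\{1,p_j(t^\star)/y_i\}.$$

Suppose $T$ slots remain after $E_i$ ends. The later arrivals add $2T/y_i$ to the sum in Lemma 4.2, and the later processing removes at most $2T/y_i$. So $\mathbb E\Phi_i$ satisfies the lower bound that the lemma gives for $E_i$.

For large $\nu$, we have $\sqrt\nu/64\ge dB/32$. In both cases, we thus gain at least $B/32$ per halving of the scale. Hence $\sum_i\mathbb E\Phi_i\ge B\Lambda/32$.

An alive job contributes at most $1+\frac12+\frac14+\cdots=2$ to $\sum_i\Phi_i$. Therefore $\mathbb E|A(t^\star)|\ge B\Lambda/64$, while an offline schedule is empty at $t^\star$. Fact 4.1 gives the ratio $\Omega(\Lambda\log\mu)$. The offline schedule used here does not migrate jobs either. ∎

## 5 Summary and Closing Remarks

We determined the competitive ratio of robust flow-time scheduling on $m\ge2$ identical machines. With randomization and migration, it is $\Theta(\mu+\log P)$ for $P\ge\mu$, and no knowledge of the distortion is needed. For deterministic algorithms and $P\ge\mu^2$, the product bound of [5] is optimal.

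One gap remains for randomized algorithms without migration. On two machines with $P\ge\mu^2$, their optimal ratio lies between $\Omega(\mu+\log\mu\log P)$ and $O(\mu\log P)$. We also do not know whether migration still helps when $m$ is large compared with $\mu$, or whether an additive distortion-oblivious bound holds on related machines.
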